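# Overshooting the Ideal: Sharp Gain Limits for Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kingston and Egerstedt estimate an ideal alternative from random pairwise comparisons by relaxed projections with gains in $(0,2)$. We determine how far this range can be extended, for noiseless comparisons of i.i.d. alternatives in dimension $q\ge2$ whose density is positive near the ideal. Global convergence ends at gain $2$, but stability need not. Under a weighted square-integrability condition on the density, every constant gain in $(0,3]$ is locally stable, and converges almost surely if the estimate is confined to a compact convex neighborhood of the ideal. Under the same condition, no gain of at least $\alpha_*=4.591\ldots$ is stable. The constant $3$ is the best that holds in all dimensions, and $\alpha_*$ is sharp in each dimension. Without the condition, the limit falls back to $2$. We also prove a tight worst-case lower bound on the local error of all schedules with gains in $[0,2]$, and give a Gaussian example in which gain $3$ beats this bound by a factor of order $\sqrt q$.**

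## I. INTRODUCTION

Common sense says that a mistake should be corrected, but not overcorrected. How much is too much? Suppose that we are guessing at a person's ideal apple, and that the person chooses between two apples in a way that contradicts our guess. The guess then lies on the wrong side of the plane halfway between the two. We could move it onto that plane, or twice as far, to its mirror image. Could it ever make sense to move it three times as far?

This multiple is the *gain* of the observer of Kingston and Egerstedt [1], which learns an ideal feature vector without storing past comparisons. Their convergence theorem is stated for gains in $(0,2)$. This is the classical range for relaxation methods [2], [3], and in it no correction can increase the error.

In this paper, we show that the stable range is larger. For *regular* feature densities, which include Gaussians and bounded, compactly supported densities that are positive near the ideal, the picture is as follows. Here "stable" is a local notion, which becomes global once the estimate is confined to a bounded region. Both terms are defined in Section II.

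| Constant gain | Behavior of the observer |
|---|---|
| $0<\alpha\le2$ | converges almost surely from every start |
| $2<\alpha\le3$ | always stable, but can escape if unconfined |
| $3<\alpha<\alpha_*$ | stable for some densities, and unstable for others in high dimensions |
| $\alpha\ge\alpha_*=4.591\ldots$ | diverges almost surely from every incorrect start |

The additional range is also useful. In the worst case over nearby starts, no schedule of gains in $[0,2]$ improves on the constant gain $3/2$ by more than an absolute factor, whereas gain $3$ can do so by a factor of order $\sqrt q$.

Randomized projection methods for inequalities are well studied [4], and have been applied to ranking [5]. Gains above $2$ are known to be admissible when several projections are averaged [6], or when the gain is random and $\alpha(2-\alpha)$ has positive mean [7]. Neither setting covers a single projection with a constant gain above $2$. The number of comparisons needed when all of them are stored is treated in [10].

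The closest work that we know of concerns the on-line AdaTron rule [8], [9], a similar update studied for isotropic inputs in the limit of infinite dimension. The mean-square drift $\alpha-\alpha^2/3$, and with it the numbers $3/2$ and $3$, is implicit in those calculations, and we do not claim it as new. What is different here is that the dimension is finite and the density is general. This is what brings out the stable endpoint, the second threshold, the role of integrability, and the speed-up. Our proofs use homogeneous Lyapunov functions of small degree, a standard device in stochastic stability [11].

## II. PROBLEM FORMULATION

### A. The Observer

Let $\bar\varphi\in\mathbb R^q$, $q\ge2$, be the ideal feature vector. At each step, two feature vectors are drawn independently from a density $p$, and a comparator reports which is closer to $\bar\varphi$. As in [1], we assume throughout that $p$ is positive on an open ball around $\bar\varphi$.

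For the analysis, we place the origin at $\bar\varphi$, so that the estimate equals its error $e_k$. We write the perpendicular bisector of the pair as $\{z:n^Tz=t\}$, with $|n|=1$ and $t>0$. The response reveals which side of it contains the ideal, and equations (7)–(10) of [1] become

$$e_{k+1}=e_k-\alpha_k\,s\,n,\qquad s=(n^Te_k-t)_+ . \tag{1}$$

Writing $e$ and $e'$ for successive errors, we have

$$|e'|^2-|e|^2=-\alpha s\,\big(2t+(2-\alpha)s\big). \tag{2}$$

The classical analysis discards the term $2t$, which is the source of the additional range.

We call (1) the *plain* observer. The *confined* observer starts in a known compact convex set $K$ that has the ideal in its interior, and follows each step (1) by nearest-point projection onto $K$. This projection never increases the error, and is inactive near the ideal. We always take $e_0\ne0$. Since $n$ has a density on the sphere, almost surely $e_k\neq0$ for all $k$.

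A constant gain is **stable** for $p$ if

1. the plain observer converges to the ideal with a probability that tends to one as $e_0\to0$, and
2. the confined observer converges to the ideal almost surely, for every $K$ and every start.

It is **unstable** if $\Pr(e_k\to0)=0$ for both observers and every start.

### B. Near Ties

Close to the ideal, only comparisons with small $t$, which are nearly ties, can trigger a correction. Let $f(n,t)$ be the density of $(n,t)$. We say that $p$ has *tie exponent* $\beta\in(0,1]$ if

$$f(n,t)=(1+o(1))\,2\beta t^{\beta-1}w(n)\qquad (t\downarrow0) \tag{3}$$

uniformly in $n$, for some continuous, positive, even function $w$. We call $p$ **regular** if

$$\int p(z)^2(1+|z|)^{q-1}dz<\infty .$$

The uniform density on a square, used in the simulation in [1], is regular.

*Lemma 2.1:*

(a) For every $p$, $f$ is bounded below by a positive constant for all $n$ and all small $t$.

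(b) Every regular $p$ has tie exponent $1$.

(c) For $0<\beta<1$, the density $p_\beta(z)\propto(1-|z|^2)^{\beta/2-1}$ on the unit ball has tie exponent $\beta$, with $w$ constant.

*Proof:*

1\. *A formula for $f$.* Let $R$ be the reflection in $\{n^Tz=t\}$. Write the pair as $(z,\,z-\ell n)$ with $\ell>0$, so that $t=n^Tz-\ell/2$ and the volume element is $2\ell^{q-1}dz\,dt\,dn$. Here $z$ ranges over one side of the plane. Symmetrizing under $R$, and then orienting $n$ so that $t>0$, we obtain

$$f(n,t)=2\int_{\mathbb R^q} p(z)\,p(Rz)\,|z-Rz|^{q-1}dz. \tag{4}$$

2\. *Parts (a) and (b).* For regular $p$, the function $g=p\,(1+|z|)^{(q-1)/2}$ is in $L^2$. The integrand in (4) is $g(z)g(Rz)$ times a continuous factor that is bounded for $0\le t\le1$. Since $g\circ R$ depends continuously on $(n,t)$ in $L^2$, the function $f$ is continuous up to $t=0$. There it is even in $n$, and it is positive because $R$ preserves balls around the origin. This proves (b).

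For (a), apply the same argument to the restriction of $\min(p,1)$ to the unit ball. This replacement can only decrease (4).

3\. *Part (c).* Put $z=tn+\rho\omega$ with $|\omega|=1$, and let $c=|n^T\omega|$ and $a=(1-t^2+t^2c^2)^{1/2}$. Both $z$ and $Rz$ lie in the unit ball exactly when $\rho<a-tc$, and

$$(1-|z|^2)(1-|Rz|^2)=(a-tc-\rho)(a+tc-\rho)\big((a+\rho)^2-t^2c^2\big).$$

Substituting $\rho=a-tc-2tcv$ turns (4) into a constant multiple of

$$t^{\beta-1}\int c^{\,q+\beta-2}\int_0^{(a-tc)/(2tc)}\big(v(1+v)\big)^{\beta/2-1}\Big[\big((a+\rho)^2-t^2c^2\big)^{\beta/2-1}\rho^{2q-2}\Big]dv\,d\omega .$$

The bracket is bounded for $t<1/4$ and tends pointwise to $4^{\beta/2-1}$. The factor before it is integrable on $(0,\infty)$, so dominated convergence gives (3). ∎

## III. GAIN LIMITS

### A. Global Convergence

We first settle what the plain observer does from an arbitrary start. The first part of the theorem below adds the endpoint $2$ to [1, Theorem 3.1]. It also shows that the gain sequences in that theorem must be assumed to have an infinite sum.

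*Theorem 3.1:* Consider the plain observer, with any $p$ and any $e_0\ne0$.

(a) For deterministic gains $\alpha_k\in[0,2]$, almost surely $e_k\to0$ if $\sum\alpha_k=\infty$, and almost surely $\lim|e_k|>0$ otherwise.

(b) For a constant gain $\alpha>2$, almost surely either $e_k\to0$ or $|e_k|\to\infty$. The second event has positive probability.

*Proof:*

1\. *An infinite sum suffices.* By (2), $|e_k|^2$ decreases by at least $2\alpha_kts\ge0$. By Lemma 2.1(a), $\mathbb E[ts]\ge c(\rho)>0$ whenever $|e_k|\ge\rho$. Hence

$$2c(\rho)\sum_k\alpha_k\Pr(|e_k|\ge\rho)\le|e_0|^2 ,$$

and so $\Pr(\lim|e_k|\ge\rho)=0$ for every $\rho>0$.

2\. *An infinite sum is necessary.* We have $|e_{k+1}|\ge(1-\alpha_k)|e_k|$. If the gains are summable, a tail of the product $\prod(1-\alpha_k)$ is positive.

3\. *For $\alpha>2$, the error can grow.* Let $|e|\ge\rho$, and consider the event

$$n^Te\ge|e|/2,\qquad t\le\rho\min\{1/4,(\alpha-2)/16\}.$$

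Its probability is at least some $c_1(\rho)>0$. On it, $s\ge|e|/4$ and $2t\le(\alpha-2)s/2$. By (2), $|e'|\ge\lambda|e|$, where $\lambda^2=1+\alpha(\alpha-2)/32$.

4\. *Large errors escape.* Call a step *bad* if $\delta|e|<t<|e|$. The right side of (2) is at least $-\alpha t^2/(\alpha-2)$, and it vanishes if $t\ge|e|$. Every step that is not bad therefore satisfies

$$|e'|^2\ge\big(1-\alpha\delta^2/(\alpha-2)\big)|e|^2.$$

Stop at the first bad step, or at the first entry into $\{|e|<M\}$, where $M\ge1$. For a small fixed $\delta$, point 3 shows that until then the increments of $\log|e_k|$ dominate those of a random walk with bounded steps and positive drift.

The expected time spent in any shell $2^j\le|e|<2^{j+1}$ before stopping is thus at most a constant $C$, independent of $j$ and $M$. The probability of stopping at a bad step is then at most

$$C\sum_{j:\,2^{j+1}\ge M}\Pr(\delta2^j<t<2^{j+1})\le C'\Pr(t>\delta M/2),$$

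because each $t$ lies in boundedly many of these intervals. This is below $1/4$ for large $M$. If $|e_0|/M$ is large as well, the probability of stopping by entering the ball is also below $1/4$. So from all sufficiently distant starts, $|e_k|\to\infty$ with probability at least $1/2$.

5\. *The dichotomy.* By points 3 and 4, the escape probability is bounded below on $\{|e|\ge\rho\}$, for each $\rho>0$. By Lévy's zero-one law, escape occurs almost surely on the event $\limsup|e_k|>0$. ∎

In particular, an unstable gain sends the plain observer to infinity almost surely.

### B. A Stability Test

Let $p$ have tie exponent $\beta$, and write $\nu(dn)=w(n)\,dn$ and $m=n^Te$. Let $U\in(0,1)$ have density $\beta(1-u)^{\beta-1}$, and define

$$LV(e)=\int|m|^\beta\;\mathbb E\big[V(e-\alpha Umn)-V(e)\big]\,\nu(dn). \tag{5}$$

Substituting $t=(1-U)m$ in (3), and using the evenness of $w$, shows that $LV(e)$ is the expected one-step change of $V$ as $e\to0$. The error in this approximation is $o(1)$ times the same integral taken with absolute values inside the expectation.

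For a unit vector $e$, we have $|e-\alpha Umn|^2=1+m^2\xi$, where

$$\xi=\alpha^2U^2-2\alpha U,\qquad \mathbb E\xi=\frac{2\alpha(\alpha-2-\beta)}{(\beta+1)(\beta+2)}. \tag{6}$$

For $\alpha>2$, $x\in[0,1]$ and $|e|=1$, we also set

$$h(x)=\mathbb E\log(1+x\xi),\qquad \Lambda(e)=\int|m|^\beta h(m^2)\,\nu(dn).$$

*Lemma 3.1:* Let $p$ have tie exponent $\beta$, and let the gain $\alpha>0$ be constant.

(a) Suppose that $V$ is continuous, positive away from $0$, and homogeneous of degree $\gamma>0$, and that

$$LV\le-2\kappa V^{1+\beta/\gamma}\quad\text{for some }\kappa>0.$$

Then $\alpha$ is stable, and $k^{1/\beta}|e_k|$ is bounded in probability for the confined observer. Moreover, let $B$ be a sufficiently small ball around $0$. The event $E$ that the error never leaves $B$ has probability tending to one as $e_0\to0$, and

$$\mathbb E[V(e_k);E]\le\Big(\frac{\gamma}{\beta\kappa k}\Big)^{\gamma/\beta}\qquad(k\ge1). \tag{7}$$

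(b) Let $\alpha>2$. If $\Lambda<0$ on the unit sphere, then $\alpha$ is stable. If $\Lambda>0$ on the unit sphere, then $\alpha$ is unstable.

By homogeneity and compactness, a suitable $\kappa$ exists as soon as $LV<0$ on the unit sphere.

*Proof:*

1\. *Local convergence.* On a small ball $B$, the expected change of $V$ is at most $-\kappa V^{1+\beta/\gamma}$. Thus $V(e_k)$, stopped on leaving $B$, is a nonnegative supermartingale, and $\Pr(E^c)=O(|e_0|^\gamma)$.

By Jensen's inequality, $v_k=\mathbb E[V(e_k);\,e_0,\dots,e_k\in B]$ satisfies $v_{k+1}\le v_k-\kappa v_k^{1+\beta/\gamma}$. Hence $v_k^{-\beta/\gamma}$ increases by at least $\beta\kappa/\gamma$ at each step, which gives (7). On $E$, the sequence $V(e_k)$ converges almost surely, and by Fatou's lemma its limit is zero.

2\. *The confined observer reaches every small ball.* Fix a small $\rho>0$, and put $\eta=\rho/(8(1+\alpha))$. For $e\in K$ with $|e|\ge\rho$, consider the event

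$$t\in[\rho/4,\rho/2],\qquad n^Te-t\in[\eta,2\eta].$$

Its probability is bounded below uniformly in $e$. Indeed, Lemma 2.1(a) applies, and for $q\ge2$ a coordinate of a uniform unit vector has density bounded below on $[0,3/4]$.

On this event, (2) decreases $|e|^2$ by at least $\alpha\eta\rho/4$. A bounded number of such steps in a row reaches $\{|e|<\rho\}$, so this ball is reached almost surely.

For small $\rho$, point 1 shows that each visit leads to convergence within $B$ with probability at least $1/2$. By the strong Markov property, some visit succeeds. The number of attempts and the starting time of the successful one are almost surely finite. Applying (7) after each attempt therefore shows that $k^{1/\beta}|e_k|$ is bounded in probability.

3\. *Part (b).* The number $1+m^2\xi$ lies between $1$ and $(1-\alpha U)^2$. The density of $U$ is bounded near $1/\alpha$, so $\log|1-\alpha U|$ has exponential moments of small order. Thus $h$ and $\Lambda$ are continuous, and for $V=|e|^\gamma$ with small $\gamma$ of either sign,

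$$LV(e)=\tfrac12\gamma\Lambda(e)+O(\gamma^2)\qquad\text{uniformly for }|e|=1.$$

If $\Lambda<0$, take $\gamma>0$ and apply (a).

If $\Lambda>0$, take $\gamma<0$. Started at any fixed time and stopped on leaving a small ball, $|e_k|^\gamma$ is then a nonnegative supermartingale, conditionally on its initial value. It cannot tend to infinity, so $\Pr(e_k\to0)=0$. ∎

### C. The Two Thresholds

Let $\alpha_*=4.591\ldots$ be the unique root above $2$ of

$$(\alpha-1)\log(\alpha-1)=\alpha .$$

*Theorem 3.2:* Let $q\ge2$, and let the gain $\alpha>0$ be constant.

(a) If $\alpha\le3$, then $\alpha$ is stable for every regular $p$, and the confined observer has error $O(1/k)$ in probability.

(b) If $\alpha\ge\alpha_*$, then $\alpha$ is unstable for every regular $p$.

(c) If $\alpha<\alpha_*$, then $\alpha$ is stable for some bounded, compactly supported $p$.

(d) There is an absolute constant $C$ such that, for every regular $p$ that is rotation invariant about the ideal, $\alpha$ is

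$$\text{stable if }\ \alpha\le3+\frac{12}{5q}-\frac C{q^2},\qquad\text{unstable if }\ \alpha\ge3+\frac{12}{5q}+\frac C{q^2}.$$

*Proof:* Here $\beta=1$, so $U$ is uniform.

1\. *Gains up to $3$.* By (6), $\mathbb E\xi\le0$. Strict concavity of the square root gives $\mathbb E\sqrt{1+m^2\xi}<1$ for $m\ne0$. Lemma 3.1(a) applies with $V=|e|$.

2\. *Gains from $\alpha_*$ on.* For $\alpha>1$, direct integration gives

$$\mathbb E\log|1-\alpha U|=\frac{(\alpha-1)\log(\alpha-1)-\alpha}{\alpha}. \tag{8}$$

So $h(1)\ge0$ for $\alpha\ge\alpha_*$. Since $h$ is strictly concave and $h(0)=0$, it is positive on $(0,1)$. Hence $\Lambda>0$.

3\. *A density whose near ties follow the axes.* Let $v_1,\dots,v_q$ be the standard basis, and let $\delta<1/4$. Put mass $1/2$ uniformly on the ball of radius $1/2$ around $0$. Spread the rest uniformly on the $2q$ balls of radius $\delta$ centered at $\pm jv_j$.

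At $t=0$, the reflection in (4) preserves $|z|$, so only three kinds of pairs contribute to $\nu$. In the following estimates, constants may depend on $q$.

- Pairs in the central ball contribute a measure independent of $\delta$.
- Pairs in a single small ball have $|z-Rz|\le2\delta$ and $|n^Tv_j|=O(\delta)$. They contribute $O(1/\delta)$ to $w$ on a set of measure $O(\delta)$, and hence mass $O(1)$.
- Pairs in opposite small balls have $n$ within $O(\delta)$ of $\pm v_j$. They contribute $O(\delta^{-q})$ to $w$, and at least a constant times $\delta^{-q}$ when $n$ is within a small multiple of $\delta$ of $\pm v_j$. Their mass has order $1/\delta$.

Along some sequence $\delta\to0$, the measure $\delta\nu$ therefore converges weakly to a measure carried by the pairs $\{\pm v_j\}$, with masses $c_j>0$.

For $\alpha<\alpha_*$ we have $\mathbb E\log|1-\alpha U|<0$, by (8) if $\alpha>1$ and trivially otherwise. Choose $\gamma>0$ with $\mathbb E|1-\alpha U|^\gamma<1$, and let $V(e)=\sum_j|v_j^Te|^\gamma$. The integrand in (5) is jointly continuous in $(e,n)$. Consequently, uniformly on the unit sphere,

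$$\delta\,LV(e)\to\big(\mathbb E|1-\alpha U|^\gamma-1\big)\sum_jc_j|v_j^Te|^{1+\gamma}<0 .$$

For a small enough $\delta$ in the sequence, Lemma 3.1(a) proves (c).

4\. *Rotation invariant densities.* By (a) and (b), we may assume that $\alpha=3+\varepsilon\in[3,\alpha_*]$. Now $w$ and $\Lambda$ are constant. For a coordinate $m$ of a uniform unit vector,

$$\mathbb E|m|^{j+2}\big/\,\mathbb E|m|^{j}=(j+1)/(q+j). \tag{9}$$

Uniformly in these gains,

$$h(x)=x\,\mathbb E\xi-\tfrac12x^2\,\mathbb E\xi^2+O(x^3)\qquad(0\le x\le1).$$

This is Taylor's theorem for $x\le1/2$, and follows from the boundedness of $h$ otherwise. Moreover, $\mathbb E\xi=\varepsilon+\varepsilon^2/3$ and $\mathbb E\xi^2=6/5+O(\varepsilon)$. By (9), $\Lambda$ is a positive multiple of

$$\varepsilon-\frac{12}{5q}+\Big[\frac{\varepsilon^2}{3}+O\Big(\frac\varepsilon q+\frac1{q^2}\Big)\Big].$$

The bracket is always at least $-O(q^{-2})$, and it is $O(q^{-2})$ when $\varepsilon\le12/(5q)$. Lemma 3.1(b) proves (d). ∎

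### D. Densities That Are Not Regular

The theorem in [1] places no integrability condition on $p$. The next result shows that, in that generality, its bound of $2$ cannot be raised even locally.

*Theorem 3.3:* Let $p_\beta$ be as in Lemma 2.1(c).

(a) Every gain in $(0,2+\beta]$ is stable for $p_\beta$. Every larger gain is unstable for $p_\beta$ in all sufficiently high dimensions.

(b) For every $\alpha>2$, there is a $\beta$ such that $\alpha$ is unstable for $p_\beta$ in every dimension $q\ge2$.

*Proof:*

1\. *Part (a).* For $\alpha\le2+\beta$, (6) gives $\mathbb E\xi\le0$, and we use $V=|e|$ as before. For $\alpha>2+\beta$, we have $\mathbb E\xi>0$ and $h(x)\ge x\,\mathbb E\xi-Cx^2$ on $[0,1]$, with $C$ independent of $q$. By (9), $\Lambda>0$ once $\mathbb E\xi>C(3+\beta)/(q+2+\beta)$.

2\. *Part (b).* As $\beta\to0$, $U$ tends to $1$ in probability, and its density near $1/\alpha$ is $O(\beta)$. So $h(1)\to2\log(\alpha-1)>0$. For small $\beta$, concavity of $h$ gives $\Lambda>0$ in every dimension. ∎

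For each $r<2$, the density $p_\beta$ belongs to $L^r$ when $\beta$ is close to $1$. The square in the definition of regularity therefore cannot be replaced by a smaller power in Theorem 3.2(a).

## IV. WHEN OVERSHOOTING PAYS

We now compare speeds, for the plain observer and a regular density. Let

$$\psi=\min_{|u|=1}\int|n^Tu|^3\,\nu(dn)>0 .$$

This number measures how well near ties probe the least visible direction. By a *schedule* we mean any rule that chooses $\alpha_k$ from the past, before the next pair is drawn.

### A. A Lower Bound for Smaller Gains

*Theorem 4.1:* Let $p$ be regular and $0<\bar\alpha<3$. For all sufficiently large $k$, there is a start with

$$|e_0|=\frac{(3-\bar\alpha)^2}{64\,\psi k}$$

from which every schedule with gains in $[0,\bar\alpha]$ has $\Pr(|e_k|\ge|e_0|/2)\ge3/4$.

Conversely, from every start sufficiently close to the ideal, the constant gain $3/2$ gives $(\mathbb E|e_k|^2)^{1/2}\le16/(3\psi k)$ for all $k\ge1$.

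*Proof:*

1\. *The estimate is slow to leave its start.* As in regret bounds for gradient descent [12], we follow the distance to a point other than the solution. Let $u$ attain the minimum defining $\psi$, and put $e_0=ru$ and $V(e)=|e-e_0|^2$. Then

$$LV(e)=\alpha\int\Big(m|m|\,n^Te_0-\big(1-\tfrac\alpha3\big)|m|^3\Big)\nu(dn)\le\frac{4\alpha\,\psi r^3}{3(3-\alpha)^2},$$

where we maximized the integrand over $m$.

While $|e-e_0|<r/2$, the true expected change of $V$ differs from $LV$ by $o(r^3)$, uniformly in the gain. For small $r$, it is thus at most $4\psi r^3/(3-\bar\alpha)^2$. By optional stopping, the probability of reaching $|e-e_0|\ge r/2$ within $k$ steps is at most $16k\psi r/(3-\bar\alpha)^2$. For the stated value of $r$, this equals $1/4$.

2\. *The upper bound.* For $\alpha=3/2$ and $V=|e|^2$, we have $LV\le-\frac34\psi V^{3/2}$. Apply (7), noting that the error never increases. ∎

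### B. An Example with Gain Three

The lower bound degenerates as $\bar\alpha\to3$, and this reflects a real change in behavior. To see it, consider apples that vary much less in one feature than in the others.

*Theorem 4.2:* There are absolute constants $c,C>0$ with the following property. Let $q=d+1$ with $d\ge10$, and let $p$ be Gaussian with mean $\bar\varphi$ and covariance $\Sigma=\operatorname{diag}(1,\dots,1,1/d)$.

(a) For all large $k$, there is a start, tending to the ideal as $k\to\infty$, from which every schedule with gains in $[0,2]$ satisfies

$$\Pr\big(|e_k|\ge c\,d^{3}/k\big)\ge3/4 .$$

(b) From every start in a fixed neighborhood of the ideal (depending on $d$), the constant gain $3$ satisfies

$$\Pr\big(|e_k|\le C\,d^{5/2}/k\big)\ge3/4\qquad\text{for all }k\ge1.$$

The idea is that overshooting moves error from the poorly probed feature into the others. There it provokes more corrections, and those corrections also reduce the original error.

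*Proof:* Below, $c$ and $C$ denote positive absolute constants.

1\. *The near ties.* The difference and the midpoint of a Gaussian pair are independent, a fact also used in [10]. Hence $\nu$ is the law of the normalized difference, weighted by $(\pi n^T\Sigma n)^{-1/2}$. We may write

$$n=\big(\sqrt{1-\ell}\;u,\ \pm\sqrt\ell\big),\qquad \ell=\frac{g_0^2}{d|g|^2+g_0^2},$$

where $(g,g_0)$ is standard Gaussian in $\mathbb R^d\times\mathbb R$. The unit vector $u$ and the sign are uniform, and they are independent of each other and of $\ell$.

The weight depends only on $\ell$. It lies between $\pi^{-1/2}$ and $\pi^{-1/2}\big(1+g_0^2/(d|g|^2)\big)^{1/2}$. Therefore

$$\int\ell^j\,d\nu\le Cd^{-2j}\quad(0\le j\le3),\qquad \nu\big(d^{-2}\le\ell\le\tfrac12\big)\ge c. \tag{10}$$

The first bound uses the inverse moments of $|g|^2$. For the second, restrict to $g_0^2\in[4,9]$ and $|g|^2\in[d/2,2d]$.

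Taking the last coordinate direction gives $\psi\le\int\ell^{3/2}d\nu\le Cd^{-3}$. Theorem 4.1 now proves (a).

2\. *Moment estimates.* Let $e=(x,y)\in\mathbb R^d\times\mathbb R$ be a unit vector, and define

$$N(e)=(|x|^2+y^2/d)^{1/2},\qquad\sigma=N(e)/\sqrt d .$$

Write $m=a+b$, with $a=\sqrt{1-\ell}\,u^Tx$ and $b=\pm\sqrt\ell\,y$. By (10) and the moments of $u^Tx$,

$$\int(|a|+|b|)^5d\nu\le C\sigma^5,\qquad\int\ell\,|m|^3d\nu\le C\sigma^3/d^2. \tag{11}$$

By (10) and the Paley–Zygmund inequality, a set of $\nu$-measure at least $c$ has both $|a|+|b|\ge c\sigma$ and $|b|\ge|y|/d$. The average of $|m|^5$ over the sign of $b$ is at least $(|a|+|b|)^5/2$. The same average of $|m|\,mb$ equals

$$|b|\int_{a-|b|}^{a+|b|}|v|\,dv\ \ge\ \tfrac12b^2(|a|+|b|).$$

It follows that

$$\int|m|^5d\nu\ge c\sigma^5,\qquad\int|m|\,mb\,d\nu\ge c\,\sigma y^2/d^2. \tag{12}$$

3\. *The norm decreases when $N$ is large.* At gain $3$, we have $\xi\in[-1,3]$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=6/5$. Since $\sqrt{1+z}\le1+z/2-z^2/18$ on $[-1,3]$,

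$$L|e|\le-\tfrac1{15}\int|m|^5d\nu\le-c\,d^{-5/2}N^5. \tag{13}$$

4\. *$N$ increases when it is small.* Let $N'=N(e-3Umn)$ and $\Delta=N'^2-N^2$. From $N^2=(1-1/d)|x|^2+|e|^2/d$, we obtain

$$\mathbb E_U\Delta=3(1-1/d)(mb-\ell m^2),\qquad|\Delta|\le C(|a|+|b|)^2 .$$

Also,

$$N'-N=\frac{\Delta-(N'-N)^2}{2N}\ge\frac\Delta{2N}-\frac{\Delta^2}{2N^3}.$$

Using (11), (12) and $y^2\ge1-N^2$, we get

$$LN\ge\frac{c\sigma y^2-C\sigma^3}{d^2N}-\frac{C\sigma^5}{N^3}\ge d^{-5/2}\,(c-CN^2). \tag{14}$$

5\. *A Lyapunov function.* Put $V=A|e|-N(e)$ with $A\ge2$, so that $|e|\le V\le A|e|$. On the unit sphere, (13) and (14) give

$$LV\le-d^{-5/2}\big(cAN^5+c-CN^2\big).$$

For a large enough absolute constant $A$, the expression in parentheses is at least $c/2$ for all $N\in[0,1]$. Lemma 3.1(a) therefore applies with $\gamma=\beta=1$ and $\kappa$ a constant multiple of $d^{-5/2}$.

For starts close enough to the ideal, $\Pr(E)\ge7/8$ and $\mathbb E[\,|e_k|;E\,]\le Cd^{5/2}/k$. Markov's inequality proves (b). ∎

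## V. CONCLUSIONS

We have found three limits on the constant gain of the comparison observer. The value $2$ bounds global convergence of the plain observer, and it also bounds guaranteed local stability when the density is arbitrary. For regular densities, $3$ is the largest gain that is stable for every density in every dimension, and $\alpha_*=4.591\ldots$ is the smallest that is stable for none. Gain $3$ can also be faster, by an unbounded factor in the local worst case, than every schedule in the classical range.

Two questions remain open. We do not know which regular density has the smallest stability range in a fixed dimension, although Theorem 3.2 places that range between $3$ and $3+12/(5q)+O(q^{-2})$. And while an unstable gain prevents the confined observer from converging along almost every trajectory, we have not determined when that observer still converges in probability.
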